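# A Short Proof of a Lagrange Multiplier Rule for Constrained Quasidifferentiable Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Gao's multiplier rule for uniformly directionally differentiable quasidifferentiable programs, in which the equality constraints enter through the Demyanov difference. One separating direction is chosen for each sign pattern of the multipliers, and these directions are interpolated over a cube. Under Gao's tangent cone hypothesis the rule is obtained as stated. Under the alternative rank hypothesis, an example shows that continuity of the equality constraints near the minimizer cannot be omitted. With this continuity, the rank hypothesis is shown to be unnecessary.

## 1. Introduction

The quasidifferential of Demyanov and Rubinov [3] describes a directional derivative by a pair of convex compact sets. For problems with equality constraints, Polyakova [11] and Shapiro [14] used it to obtain optimality conditions of geometric type. Multiplier rules involving the Demyanov difference are due to Gao [6, 7]. The main result of [7], Theorem 3.1 there, is a Fritz John condition for uniformly directionally differentiable data, under either a tangent cone hypothesis or a rank hypothesis.

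The proof in [7], the only one we know, has three ingredients:

- a linearization result imported from [6], in which the two hypotheses are used;
- Clarke's multiplier rule for Lipschitzian programs [1, Th. 6.1.1], applied to an auxiliary problem;
- the identification of the Demyanov difference with the generalized gradient of the directional derivative [3, 13].

Our purpose is to prove the theorem without any of them. If there are no multipliers, separation gives one descent direction for each choice of signs of the $p$ equality constraints. We place these directions at the vertices of $[-1,1]^p$ and interpolate. Each equality constraint then changes sign between two opposite faces, so some interpolated direction is tangent to all these constraints. This contradicts minimality.

Two points about the statement should be made at once. Under the tangent cone hypothesis we assume nothing beyond [7]. Under the rank hypothesis, the equality constraints have to be understood as continuous near the minimizer: this is not written in [7], and without it the assertion is false (Example 4.1). For continuous constraints we prove more than is asserted there, since the rank hypothesis is never used.

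Fixed point proofs of multiplier rules are classical for differentiable data. See Halkin [8], and the argument of Michel as extended by Yilmaz [15], which works on the convex hull of $2p$ descent directions. For Lipschitzian data, Ioffe [9] obtained a rule with Michel–Penot subdifferentials from the theory of fans. The closest argument to ours is that of Dolgopolik [4, Th. 3.2], who already applies the intermediate value theorem on a cube to quasidifferentiable equations. It requires directions that change one equality constraint and leave the others unchanged to first order, and their existence is imposed as a constraint qualification. Our directions, one per vertex, need satisfy only strict inequalities. This is why separation alone provides them.

Sec. 2 contains the definitions and two known facts, with proofs. The multiplier rule is proved in Sec. 3. The other two necessary conditions of [7] are also derived there, for uniformly directionally differentiable objective and inequality constraints. Sec. 4 gives two counterexamples, and Sec. 5 comments on the use of Brouwer's theorem.

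## 2. Preliminaries

For a nonempty convex compact set $S\subset\mathbb R^n$, let $P_S(y)=\max_{u\in S}u^Ty$. This support function is convex, positively homogeneous and Lipschitzian.

A function $f:\mathbb R^n\to\mathbb R$ is *quasidifferentiable* at $x$ if there are nonempty convex compact sets $\underline\partial f(x)$ and $\overline\partial f(x)$ such that, for all $y\in\mathbb R^n$,

$$f'(x;y):=\lim_{t\to0^+}\frac{f(x+ty)-f(x)}{t}=\max_{u\in\underline\partial f(x)}u^Ty+\min_{w\in\overline\partial f(x)}w^Ty.\tag{2.1}$$

In particular, $f'(x;\cdot)$ is continuous. The function is *uniformly directionally differentiable* at $x$ if the limit is uniform over unit vectors $y$, that is,

$$f(x+z)=f(x)+f'(x;z)+o(\|z\|),\qquad z\to0.\tag{2.2}$$

Let $U,V$ be nonempty convex compact sets, and let $T$ be the set where both $P_U$ and $P_V$ are differentiable. Convex functions on $\mathbb R^n$ are differentiable almost everywhere, so $T$ is dense. The *Demyanov difference* is the convex compact set

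$$U\dot-V=\operatorname{clco}\{\nabla P_U(y)-\nabla P_V(y)\mid y\in T\}.$$

As in [7], we write $U\dot+V$ for $U\dot-(-V)$.

We study the problem

$$\begin{aligned}(\mathrm P)\qquad&\text{minimize}&&f_0(x),\\&\text{subject to}&&f_i(x)\le0,\quad i=1,\dots,m,\\&&&h_j(x)=0,\quad j=1,\dots,p.\end{aligned}$$

Put $h=(h_1,\dots,h_p)$. At a feasible point $x$ where the $h_j$ are quasidifferentiable, define

$$\Gamma(x)=\{y\mid h(x+t_ky_k)=0\ \text{for some sequences } t_k\to0^+,\ y_k\to y\},$$

$$\gamma(x)=\{y\mid h'(x;y)=0\}.$$

The cone $\Gamma(x)$ is the one used in [7], with the origin always included. The two alternative hypotheses of that paper are the following.

**Hypothesis 1.** The cones $\Gamma(x)$ and $\gamma(x)$ coincide.

**Hypothesis 2.** For each $y\in\gamma(x)$ and each $j$, the maximum and the minimum in (2.1) for $h_j$ are attained at unique points $a_j$ and $b_j$, and $a_1+b_1,\dots,a_p+b_p$ are linearly independent.

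The argument for the first proposition also occurs within the proof of [7, Th. 3.2]. The second proposition is the Poincaré–Miranda theorem [10], with its usual derivation from Brouwer's theorem that a continuous map of a cube into itself has a fixed point.

**Proposition 2.1.** *Let $f$ be quasidifferentiable at $x$, and let $D=\underline\partial f(x)\dot+\overline\partial f(x)$. Then $\pm f'(x;y)\le P_{\pm D}(y)$ for all $y\in\mathbb R^n$.*

*Proof.* We have $f'(x;\cdot)=P_U-P_V$ with $U=\underline\partial f(x)$ and $V=-\overline\partial f(x)$. For $y\in T$, Euler's identity for homogeneous functions gives $f'(x;y)=d^Ty$, where $d=\nabla P_U(y)-\nabla P_V(y)\in D$. Both inequalities therefore hold on $T$, and by continuity everywhere. ■

**Proposition 2.2.** *Let $Q=[-1,1]^p$, and let $F:Q\to\mathbb R^p$ be continuous, with $s_jF_j(s)\le0$ whenever $|s_j|=1$. Then $F$ has a zero.*

*Proof.* Let $\pi$ truncate each coordinate to $[-1,1]$. By Brouwer's theorem, $s=\pi(s+F(s))$ for some $s\in Q$. If $F_j(s)\ne0$, this equation forces $s_j=\operatorname{sign}F_j(s)$, contrary to the assumption. ■

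## 3. Necessary Optimality Conditions

Case (a) below covers Hypothesis 1. Case (b) covers all continuous equality constraints, whether or not they satisfy Hypothesis 2.

**Theorem 3.1.** *Let $\bar x$ be a local minimizer of* (P) *at which all $f_i$ and $h_j$ are quasidifferentiable and uniformly directionally differentiable. Assume that either*

(a) *$\gamma(\bar x)\subset\Gamma(\bar x)$, or*

(b) *$h$ is continuous in a neighborhood of $\bar x$.*

*Then for every choice of $w_i\in\overline\partial f_i(\bar x)$, $i=0,\dots,m$, there are $\lambda_0,\dots,\lambda_m\ge0$ and $\mu_1,\dots,\mu_p\in\mathbb R$, not all zero, such that*

$$0\in\sum_{i=0}^m\lambda_i\big(\underline\partial f_i(\bar x)+w_i\big)+\sum_{j=1}^p\mu_j\big(\underline\partial h_j(\bar x)\dot+\overline\partial h_j(\bar x)\big),\tag{3.1}$$

$$\lambda_if_i(\bar x)=0,\qquad i=1,\dots,m.\tag{3.2}$$

*Proof.* Put $A_i=\underline\partial f_i(\bar x)+w_i$ and $B_j=\underline\partial h_j(\bar x)\dot+\overline\partial h_j(\bar x)$. By (2.1) and Proposition 2.1,

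$$f_i'(\bar x;y)\le P_{A_i}(y),\qquad\pm h_j'(\bar x;y)\le P_{\pm B_j}(y),\qquad y\in\mathbb R^n.\tag{3.3}$$

Let $I=\{0\}\cup\{i\ge1\mid f_i(\bar x)=0\}$, and suppose that the required multipliers do not exist.

*Step 1: separation.* For each $\sigma\in\{-1,1\}^p$, the convex compact set

$$\operatorname{co}\Big(\bigcup_{i\in I}A_i\ \cup\ \bigcup_{j=1}^p\sigma_jB_j\Big)$$

does not contain $0$. Otherwise, since the $A_i$ and $B_j$ are convex, we would have $0\in\sum_{i\in I}\lambda_iA_i+\sum_j\nu_j\sigma_jB_j$ with nonnegative coefficients of sum $1$. Taking $\mu_j=\sigma_j\nu_j$, and $\lambda_i=0$ for $i\notin I$, would give (3.1) and (3.2). Strict separation thus yields $y_\sigma\in\mathbb R^n$ with

$$P_{A_i}(y_\sigma)<0\quad(i\in I),\qquad P_{\sigma_jB_j}(y_\sigma)<0\quad(j=1,\dots,p).\tag{3.4}$$

*Step 2: interpolation.* For $s\in Q=[-1,1]^p$, set

$$y(s)=\sum_{\sigma\in\{-1,1\}^p}\Big(\prod_{j=1}^p\frac{1+\sigma_js_j}{2}\Big)y_\sigma .$$

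This is a convex combination of the $y_\sigma$. When $|s_j|=1$, it involves only those with $\sigma_j=s_j$. Since support functions are convex, (3.3) and (3.4) give

$$f_i'(\bar x;y(s))<0\qquad\text{for all } s\in Q,\ i\in I,\tag{3.5}$$

$$s_j\,h_j'(\bar x;y(s))<0\qquad\text{whenever } |s_j|=1.\tag{3.6}$$

*Step 3: a tangent direction.* We claim that $y(s^*)\in\Gamma(\bar x)$ for some $s^*\in Q$. Let $F(s)=h'(\bar x;y(s))$.

In case (a), Proposition 2.2 and (3.6) give a zero $s^*$ of $F$, and then $y(s^*)\in\gamma(\bar x)\subset\Gamma(\bar x)$.

In case (b), the maps $s\mapsto k\,h(\bar x+y(s)/k)$ are continuous on $Q$ for large $k$, and by (2.2) they converge uniformly to $F$. The inequalities (3.6) are strict and the faces of $Q$ are compact, so Proposition 2.2 applies to these maps for large $k$. It gives $s^k\in Q$ with $h(\bar x+y(s^k)/k)=0$. Any cluster point $s^*$ of $(s^k)$ has the required property.

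*Step 4: contradiction.* By the claim, there are points $x_k=\bar x+t_ky_k$ with $h(x_k)=0$, $t_k\to0^+$ and $y_k\to y(s^*)$. By (2.2) and (3.5),

$$\frac{f_i(x_k)-f_i(\bar x)}{t_k}\to f_i'(\bar x;y(s^*))<0,\qquad i\in I.$$

For $i\notin I$, (2.2) gives $f_i(x_k)\to f_i(\bar x)<0$. Hence, for large $k$, the point $x_k$ is feasible and $f_0(x_k)<f_0(\bar x)$. Since $x_k\to\bar x$, this contradicts local minimality. ■

The proof applies without change to any nonempty convex compact sets $A_i$, $B_j$ satisfying (3.3). Such estimates are familiar from upper convex approximations [12] and convexificators [2]. Other choices of these sets give the two remaining rules of [7].

To state them, let $G_y(S)=\{u\in S\mid u^Ty=P_S(y)\}$. The operation of Rubinov and Akhundov [13] is given by

$$U\ddot+V=\operatorname{clco}\bigcup_{y\ne0}\big(G_y(U)-G_y(-V)\big).$$

For $f$ Lipschitzian near $x$, Clarke's generalized gradient $\partial_{\rm Cl}f(x)$ is the convex compact set with support function

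$$y\mapsto\limsup_{z\to x,\ t\to0^+}\frac{f(z+ty)-f(z)}t,$$

and it satisfies $\partial_{\rm Cl}(-f)(x)=-\partial_{\rm Cl}f(x)$ [1, Ch. 2].

**Theorem 3.2.** *Let $\bar x$ be a local minimizer of* (P) *at which all $f_i$ and $h_j$ are quasidifferentiable. Assume that the $f_i$ are uniformly directionally differentiable at $\bar x$ and that the $h_j$ are Lipschitzian near $\bar x$. For each $j$, let $B_j$ be either $\partial_{\rm Cl}h_j(\bar x)$ or $\underline\partial h_j(\bar x)\ddot+\overline\partial h_j(\bar x)$. Then there are $\lambda_i\ge0$ and $\mu_j\in\mathbb R$, not all zero, satisfying* (3.2) *and*

$$0\in\sum_{i=0}^m\lambda_i\big(\underline\partial f_i(\bar x)\dot+\overline\partial f_i(\bar x)\big)+\sum_{j=1}^p\mu_jB_j.\tag{3.7}$$

*Proof.* For small $t$, the difference quotients of $h_j$ in (2.1) have a common Lipschitz constant on the unit sphere, so they converge uniformly there. The assumptions of Theorem 3.1(b) therefore hold, and it remains to check (3.3).

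For $A_i=\underline\partial f_i(\bar x)\dot+\overline\partial f_i(\bar x)$, use Proposition 2.1. For $B_j=\partial_{\rm Cl}h_j(\bar x)$, take $z=\bar x$ in the upper limit above, with $f=\pm h_j$. For the other choice of $B_j$ and $y\neq0$, pick $u\in G_y(\underline\partial h_j(\bar x))$ and $v\in G_y(-\overline\partial h_j(\bar x))$. Then $u-v\in B_j$ and $h_j'(\bar x;y)=(u-v)^Ty$, which gives both inequalities. ■

This yields Theorems 3.2 and 3.3 of [7] with one added assumption, the uniform directional differentiability of the $f_i$. Example 4.2 shows that both statements fail without it.

## 4. Two Counterexamples

It is known that the classical multiplier rule can fail for constraints that are differentiable at the minimizer but not continuous near it; see Fernández [5]. The examples below are quasidifferentiable at every point, so they meet the standing assumption of [7]. Both use the function

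$$\psi(u,v)=\frac{(v-u^2)^2}{(v-u^2)^2+u^6}\quad\text{for }(u,v)\ne(0,0),\qquad\psi(0,0)=1.$$

It takes values in $[0,1]$, is smooth away from the origin, and vanishes at $(u,u^2)$ for $u\ne0$. For fixed $(a,b)\ne(0,0)$,

$$1-\psi(ta,tb)=\frac{t^4a^6}{(b-ta^2)^2+t^4a^6}=O(t^2),\qquad t\to0^+,$$

so all its directional derivatives at the origin are zero. Thus $\psi$, and each function below, has at every point a directional derivative that is linear in the direction. We use the quasidifferential $[\{g\},\{0\}]$, where $g$ represents this linear function. The coordinate vectors are denoted by $e_i$.

**Example 4.1.** Let $n=3$, $m=0$, $p=2$, and

$$f_0(x)=x_3,\qquad h_1(x)=x_2-x_1^2,\qquad h_2(x)=x_1+x_3^2\,\psi(x_1,x_2).$$

If $h_1(x)=0$ and $x_1\ne0$, then $h_2(x)=x_1\ne0$. If $h_1(x)=0$ and $x_1=0$, then $h_2(x)=x_3^2$. So the origin is the only feasible point, and hence a minimizer.

Since $|h_2(x)-x_1|\le x_3^2$, the functions $f_0,h_1,h_2$ are Fréchet differentiable at $0$, with gradients $e_3,e_2,e_1$. Thus (2.2) and Hypothesis 2 hold. But (3.1) reads $\lambda_0e_3+\mu_1e_2+\mu_2e_1=0$, which has only the zero solution. Hypothesis 2 without continuity therefore does not imply the rule.

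**Example 4.2.** Let $n=2$, $m=0$, $p=1$, and

$$f_0(x)=x_1\psi(x_1,x_2),\qquad h_1(x)=x_2-x_1^2.$$

The constraint is smooth. The objective is continuous and vanishes on the feasible set, so the origin is a minimizer. As $f_0'(0;y)=y_1$, relation (3.7) reads $\lambda_0e_1+\mu_1e_2=0$ for either choice of $B_1$. Again there is only the zero solution.

## 5. Concluding Remarks

Beyond elementary convex analysis, the proof of Theorem 3.1 uses only Brouwer's theorem. A tool of this kind is already needed for continuous data that are Fréchet differentiable at $\bar x$ and satisfy Hypothesis 2, because that special case implies the no-retraction theorem.

To see this, suppose that $r$ were a continuous retraction of the unit ball of $\mathbb R^p$ onto its boundary. Extend it by the identity outside the ball, and put

$$h(z,\tau)=\tau^2r(z/\tau^2)\quad(\tau\ne0),\qquad h(z,0)=z.$$

Then $\|h(z,\tau)-z\|\le2\tau^2$. Hence $h$ is continuous and has the surjective Fréchet derivative $(z,\tau)\mapsto z$ at the origin, which is its only zero. The objective $f_0(z,\tau)=\tau$ would then have a constrained minimizer without multipliers.

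The passage from differentiable to quasidifferentiable data, on the other hand, needs no nonsmooth multiplier rule and no subdifferential calculus. It is carried out by the estimates (3.3) and the interpolation in Step 2.
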